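# Computing Propositional Formulae via Channels with a Polynomial-Time Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends an $m$-bit message through $n$ uses of a discrete memoryless channel of capacity $C>0$. The receiver must decide whether the message satisfies a formula that the transmitter has never seen. With unlimited computation, $m$ can grow much faster than $n$ if the formula has few solutions. We ask what remains possible for a polynomial-time receiver. For $k$-CNF formulae with fixed $k\ge3$, we give randomized constructions of codes that beat the rate $m/n=C$ of plain transmission. They achieve rate $C/(2\ln2-1)\approx2.59\,C$ for 3-CNF with polynomially many solutions, rate $kC/(k-1)$ for $k$-CNF with $2^{o(m)}$ solutions, and a rate above $C$ with at most $2^{\gamma m}$ solutions for any fixed $\gamma<1$. The first two are the rates of the classical satisfiability coding lemmas, whose encoders need the formula. If no two solutions are adjacent, the capacity is exactly $kC/(k-1)$. Under the randomized exponential time hypothesis, we prove a dichotomy for conjunctions of literals and constraints from a fixed finite set: with $2^{O(m/\log m)}$ solutions, superlinear scaling is possible exactly in Schaefer's four tractable classes. Under the strong form of the hypothesis, the capacity for unrestricted formulae is $C$, even with at most one solution.

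## I. Introduction

We study the evaluation of propositional formulae over a noisy channel by a receiver with limited running time. As an example, suppose that a substation reports the positions $\mathbf b=(b_1,b_2,b_3)$ of three switches. A controller checks them against its current operating rules, which the substation does not know:
$$\varphi=(b_1\lor b_2)\land(b_1\lor\neg b_2)\land(\neg b_1\lor b_3)\land(\neg b_1\lor\neg b_2\lor\neg b_3).$$
Only $(1,0,1)$ obeys these rules, so the controller could compare a short fingerprint of $\mathbf b$ with that of $(1,0,1)$. With thousands of switches, there may still be just one admissible configuration. But the controller holds only the rules, and finding that configuration is a satisfiability problem.

The example is an instance of the Boolean function computation (BFC) problem of Zhu and Frey [1]. The transmitter has $\mathbf b\in\{0,1\}^m$, and the receiver wants $f(\mathbf b)$ for a function $f$ of its own choice from a known class. They show how the Hamming weight $|f^{-1}[1]|$ governs the scaling of $m$ with $n$, which ranges from exponential to linear. They also interpret the problem as the evaluation of a formula under a truth assignment. We ask which gains survive when the receiver is given that formula and must work in polynomial time.

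BFC contains identification via channels [2] and Ahlswede's $K$-identification [3]. In [4], the scaling is determined for general weights, and the capacity is determined within a factor of two. Explicit Reed–Solomon constructions appear in [5]. The decoding sets in [1] and [5] are assembled from the elements of $f^{-1}[1]$, so they presuppose that the formula has been solved. Compression by an encoder that lacks the source model is studied in [6], with message-passing decoders, and in [7], with decoders of unlimited running time.

The work closest to ours is the satisfiability coding lemma of Paturi, Pudlák and Zane (PPZ) [8], and its strengthening with Saks (PPSZ) [9]. These results describe a suitably isolated solution of a $k$-CNF by a constant fraction of its $m$ bits, with polynomial-time decoding. Their encoders omit the bits that the formula implies. A BFC transmitter cannot do this, because it does not know the formula.

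Our main contribution is to show that the transmitter does not need the formula. Theorem 1 attains the PPSZ rate for every solution of every $k$-CNF of polynomial weight. It attains the PPZ rate for every subexponential weight, including messages for which no bit is implied by the others. Theorem 2 shows that a code with a polynomial-time receiver yields a satisfiability algorithm. Under standard hypotheses, the two theorems show that the type of the constraints decides whether the superlinear laws of [1] survive, up to logarithmic factors in $n$, or become linear. Table I summarizes the results.

We write $[m]=\{1,\dots,m\}$ and identify variables with their indices. Logarithms are binary, except for $\ln$, and $h$ is the binary entropy function. A *$p$-random set* contains each variable independently with probability $p$. The word $\mathbf v\oplus F$ is $\mathbf v$ with the variables in $F$ flipped.

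## II. Problem formulation

Let $W$ be a memoryless channel with finite alphabets $\mathcal X,\mathcal Y$ and Shannon capacity $C>0$. A *solution* of a formula is a satisfying assignment, and the *weight* of the formula is its number of solutions. A class $\Phi=(\Phi_m)$ specifies a set of formulae in $m$ variables for each $m$.

**Definition 1 (BFC code [1]).** An $(n,m,\Phi_m,\lambda)$ BFC code consists of distributions $Q_{\mathbf b}$ on $\mathcal X^n$ and sets $D_\varphi\subseteq\mathcal Y^n$. For all $\mathbf b\in\{0,1\}^m$ and $\varphi\in\Phi_m$, the probability $Q_{\mathbf b}W^n(D_\varphi)$ must be at least $1-\lambda$ if $\varphi(\mathbf b)=1$, and at most $\lambda$ otherwise.

**Definition 2 (Efficient code).** An *efficient code* for $\Phi$ with blocklength $n=n(m)$ and error $\lambda$ consists of

- a randomized design algorithm, running in time polynomial in $m$, that outputs $n$ and a string $\Theta$ called the codebook;
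- a deterministic polynomial-time decoder that accepts or rejects $(\Theta,\varphi,y^n)$.

For all large $m$, with probability at least $3/4$ over $\Theta$, the accepted sets must be the decoding sets of an $(n,m,\Phi_m,\lambda)$ BFC code.

The codebook is drawn once and serves all messages and all formulae. The definition does not restrict the encoder, and neither does our converse. In our constructions the encoder runs in polynomial time, and the design fails with exponentially small probability.

**Definition 3 (Efficient computation capacity).** $C_{\rm eff}(\Phi)$ is the supremum of all $R$ such that, for every $\lambda>0$, some efficient code for $\Phi$ with error $\lambda$ satisfies $m\ge Rn(m)$ for all large $m$.

This is the efficient counterpart of the computation capacity of [1] with scaling function $L(R,n)=Rn$. Superlinear scaling gives $C_{\rm eff}=\infty$. Transmitting $\mathbf b$ and then evaluating $\varphi$ shows that $C_{\rm eff}\ge C$.

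### A. Examples: classes of formulae

**Example 1 ($k$-CNF).** A $k$-CNF is a conjunction of clauses, each a disjunction of at most $k$ literals on distinct variables. Let $\Phi_k(\le S)$ be the class of $k$-CNFs of weight at most $S=S(m)$.

**Example 2 (Isolated solutions).** Let $\Phi_k^{\rm iso}$ be the class of $k$-CNFs with no two solutions at Hamming distance one. No bound on the weight is imposed.

**Example 3 (Constraint languages).** Let $\Gamma$ be a finite set of Boolean relations. A *$\Gamma$-formula* is a conjunction of literals and of relations from $\Gamma$ applied to variables, which may repeat. Let $\Phi_\Gamma(\le S)$ be the class of those of weight at most $S$. For $S\ge1$ it contains the identification functions of [1]. If all arities are at most $k$, a $\Gamma$-formula can be rewritten as a $k$-CNF in the same variables.

We call $\Gamma$ *Schaefer* if one of the operations AND, OR, ternary majority and ternary XOR preserves all its relations. These are the Horn, dual Horn, 2-CNF and affine languages, for which satisfiability is decidable in polynomial time [10].

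### B. Connection to satisfiability algorithms

Let $\sigma(\Gamma)$ be the infimum of all $\sigma$ with the following property. Some randomized polynomial-time algorithm, given any $\Gamma$-formula of weight one in sufficiently many variables $m$, outputs its solution with probability at least $2^{-\sigma m}$. Success exponents of this kind are studied in [11].

For $k\ge3$, define polynomials $\pi_0(p)=0$ and $\pi_{d+1}(p)=(p+(1-p)\pi_d(p))^{k-1}$. They are nondecreasing on $[0,1]$. It is shown in [9] that
$$\theta_k:=\lim_{d\to\infty}\int_0^1(1-\pi_d(p))\,dp=1-\sum_{j\ge1}\frac1{j((k-1)j+1)},\tag{1}$$
and that $\sigma\le\theta_k$ for $k$-CNF. In particular, $\theta_3=2\ln2-1$.

We use the randomized forms of two hypotheses [12]. The exponential time hypothesis (ETH) says that, for some $c>0$, 3-SAT cannot be decided in time $O(2^{cm})$. The strong hypothesis (SETH) says that the optimal such exponent for $k$-SAT tends to one as $k\to\infty$. By [13], each hypothesis implies the same statement for instances promised to have at most one solution.

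## III. Main result

Throughout, $k\ge3$ and $\Gamma$ are fixed, and $1\le S\le2^m$.

**Theorem 1 (Achievability).**

1. If $S\le m^{O(1)}$, then $C_{\rm eff}(\Phi_k(\le S))\ge C/\theta_k$.
2. If $S=2^{o(m)}$, then $C_{\rm eff}(\Phi_k(\le S))\ge kC/(k-1)$.
3. If $S=O(2^{\gamma m})$ for some $\gamma<1$, then $C_{\rm eff}(\Phi_k(\le S))>C$.
4. $C_{\rm eff}(\Phi_k^{\rm iso})\ge kC/(k-1)$.
5. If $\Gamma$ is Schaefer, then for every fixed $\lambda>0$ the class $\Phi_\Gamma(\le S)$ has an efficient code with error $\lambda$ and
$$n=O\!\left(s\log^2\frac{m\log m}{s}\right),\qquad s:=\log(mS).$$
If also $S\le m^{O(1)}$, then $n=O(\log m)$ suffices.

**Theorem 2 (Converse).**

1. $C_{\rm eff}(\Phi_\Gamma(\le S))\le C/\sigma(\Gamma)$.
2. Under ETH, $C_{\rm eff}(\Phi_\Gamma(\le S))<\infty$ whenever $\Gamma$ is not Schaefer.
3. Under SETH, $C_{\rm eff}(\Phi_k(\le S))\to C$ as $k\to\infty$, and the class of all propositional formulae of weight at most $S$ has $C_{\rm eff}=C$.
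4. $C_{\rm eff}(\Phi_k^{\rm iso})\le kC/(k-1)$. This bound also holds for decoders with unlimited time.

| Weight $S$ | All functions, unlimited time [1] | Schaefer $\Gamma$, efficient | Other $\Gamma$, efficient (under ETH) | Rate achieved for $k$-CNF |
|---|---|---|---|---|
| $c$ or $cm^\beta$ | $2^{\Theta(n)}$ | $2^{\Omega(n)}$ | $\Theta(n)$ | $C/\theta_k$ |
| $cm^{\log m}$ | $2^{\Theta(\sqrt n)}$ | $2^{\Omega(n^{1/4})}$ | $\Theta(n)$ | $kC/(k-1)$ |
| $c2^{m^{1/a}}$, $a>1$ | $\Theta(n^a)$ | $\Omega((n/\log^2n)^a)$ | $\Theta(n)$ | $kC/(k-1)$ |
| $c2^{m/\log m}$ | $\Theta(n\log n)$ | $\Omega(n\log n/(\log\log n)^2)$ | $\Theta(n)$ | $kC/(k-1)$ |
| $c2^{\gamma m}$, $0<\gamma<1$ | $\Theta(n)$ | $\Omega(n)$ | $\Theta(n)$ | above $C$ |

*Table I. The three middle columns give the scaling of $m$ with $n$ for the weights considered in [1].*

We make the following remarks.

- Theorem 1 uses no complexity assumption. Neither does the exact formula $C_{\rm eff}(\Phi_k^{\rm iso})=kC/(k-1)$.
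- Suppose that $\log S=O(m/\log m)$ and that ETH holds. Then $C_{\rm eff}(\Phi_\Gamma(\le S))$ is infinite if $\Gamma$ is Schaefer, and lies strictly between $C$ and $\infty$ otherwise. The dividing line is the one known for enumerating solutions [14].
- We do not determine $C_{\rm eff}(\Phi_k(\le S))$ exactly. By Theorem 2(1), any rate above $C/\theta_k$ would improve the bound $\sigma\le\theta_k$. Small improvements of that bound are known [15], but we do not know whether they carry over to codes. Nor do we know whether the rate $C/\theta_k$ extends to all subexponential weights.
- The degrees of our polynomial running times depend on the class, the error and the gap to the stated rate.

## IV. Proof of achievability

We describe the schemes for a noiseless link with shared coins. A *list protocol* of length $\ell$ and error $\lambda$ is a pair of polynomial-time algorithms with such coins. The first maps $\mathbf b$ to $\ell$ bits. The second maps these bits and $\varphi$ to a list of words. For large $m$, whenever $\mathbf b$ is a solution of $\varphi\in\Phi_m$, the list must contain $\mathbf b$ with probability at least $1-\lambda$. If the length depends on the coins, we pad or truncate, and count truncation as an error.

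The next three lemmas are proved in the Appendix by known methods. A *prediction* of a binary word is a word over $\{0,1,?\}$. Its symbols $?$ are *erasures*, and its incorrect bits are *errors*.

**Lemma 1.** Let $\Phi$ be a class of $\Gamma$-formulae and let $\epsilon>0$. A list protocol of length $\ell$ and error $\lambda/4$ yields an efficient code with error $\lambda$ and $n\le(1+\epsilon)\ell/C+O(\log m)$.

**Lemma 2.** Fix $a\ge0$, $0\le\xi<1/2$ and $\epsilon>0$. For large $N$, using shared coins, a word $z\in\{0,1\}^N$ can be mapped in polynomial time to a *sketch* of at most $(a+h(\xi)+\epsilon)N$ bits with the following property. Given the sketch and any fixed prediction with at most $aN$ erasures and $\xi N$ errors, a polynomial-time algorithm recovers $z$ with probability $1-o(1)$.

**Lemma 3.** For $0<p'<p<1$ and $0<\epsilon<1$ there is a constant $K$ with the following property. Let $g$ be a nonincreasing $[0,1]$-valued function on subsets of $[m]$, with mean $\mu$ on a $p'$-random set. Then there is a set $J$ with $|J|\le K$ such that a $p$-random set $T$ satisfies $g(T\cup J)\le\mu+\epsilon$ with probability at least $1-\epsilon$.

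The transmitter cannot know which bits the receiver will infer. It only needs to know how many, as a function of the fraction already sent. Let $e:(0,1)\to[0,1]$ be nonincreasing. We say that $\Phi$ has *profile* $e$ if, for all rational $p\in(0,1)$ and all $\epsilon>0$, there are $\delta\in[0,\epsilon]$ and a polynomial-time *predictor* as follows.

- It receives $\varphi$ and the values of a solution $\mathbf b$ on a $p$-random set $T$ and an independent $\delta$-random set $G$.
- It outputs a list of predictions for the variables outside $T$.
- For large $m$ and every such pair $(\varphi,\mathbf b)$, with probability at least $1-\epsilon$, some listed prediction has at most $((1-p)e(p)+\epsilon)m$ erasures and $\epsilon m$ errors.

**Proposition 1.** If a class $\Phi$ of $k$-CNFs has profile $e$, then $C_{\rm eff}(\Phi)\ge C\big/\int_0^1e(p)\,dp$.

*Proof.* **Construction.** Fix a large integer $B$, and then a much smaller $\epsilon>0$. Assign each variable independently and uniformly to one of the blocks $P_1,\dots,P_B$, and put $T_t=P_1\cup\dots\cup P_t$. The transmitter sends $\mathbf b$ on $P_1$. For each $1\le t<B$, it sends $\mathbf b$ on the set $G$ needed by the predictor for $p=t/B$. It also sends a sketch of $\mathbf b$ on $P_{t+1}$ with parameters
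$$a=e(t/B)+2B\epsilon,\qquad \xi=2B\epsilon.$$

The receiver proceeds block by block. For each candidate on $T_t$, it runs the predictor and decodes the next sketch against every listed prediction. Since $B$ is constant, the number of candidates stays polynomial.

**Error probability analysis.** Follow the correct candidate. Except with probability $\epsilon$, its list contains a prediction as promised by the profile. Fix the first such prediction. Given $T_t$ and this prediction, each remaining variable falls in $P_{t+1}$ independently with probability $1/(B-t)$. By Hoeffding's inequality, with probability $1-o(1)$ the block has size $N=(1+o(1))m/B$ and contains at most $aN$ erasures and $\xi N$ errors. Lemma 2 then recovers it. The total error is at most $B\epsilon+o(1)$.

Because $e$ is nonincreasing, the length is, with probability $1-o(1)$, at most
$$\left(\int_0^1e(p)\,dp+\frac1B+O\big(B\epsilon+h(2B\epsilon)\big)\right)m.$$
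Apply Lemma 1, let $\epsilon\to0$, and then let $B\to\infty$. ∎

We now prove the five statements. Fix a formula $\varphi$ and a solution $\mathbf b$.

**Case 1 (polynomial weight).** Let $S\le cm^\beta$ and fix $d\ge1$. We show that $1-\pi_d$ is a profile, which suffices by (1). We take $\delta=0$.

We first find a nearly isolated solution close to $\mathbf b$. Let $\mathbf v=\mathbf b\oplus Z$ be a solution. A *move* at $\mathbf v$ is a nonempty set $F$, disjoint from $Z$ and of size at most $d$, such that $\mathbf v\oplus F$ is a solution. Put $r=\lfloor2\beta\rfloor+1$. We claim that, for large $m$, some solution with $|Z|\le dr$ has at most $\sqrt m$ moves.

Otherwise there are at least $m^{r/2}$ sequences of $r$ successive moves from $\mathbf b$. The endpoint of a sequence determines the disjoint union of its moves, which can be split in at most $r^{dr}$ ways. Thus $S\ge m^{r/2}/r^{dr}$, a contradiction.

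Fix such $\mathbf v$ and $Z$. Call a variable *exceptional* if it lies in $Z$ or in a move at $\mathbf v$. There are $O(\sqrt m)$ of these.

For a nonexceptional variable $i$ we use the critical clause tree of [9]. For every $F\ni i$ disjoint from $Z$ with $|F|\le d$, choose a clause $\kappa_F$ violated by $\mathbf v\oplus F$. Since $\mathbf v$ satisfies this clause, it contains a variable of $F$. Hence the set $N(F)$ of its variables outside $F\cup Z$ has size at most $k-1$. Define increasing events by $\mathcal E_F=\emptyset$ for $|F|=d+1$, and otherwise by
$$\mathcal E_F=\bigcap_{j\in N(F)}\big(\{j\in T\}\cup\mathcal E_{F\cup\{j\}}\big).$$
The event $\mathcal E_F$ depends only on $T\setminus F$, so the two events in each union are independent. Increasing events are positively correlated, by Harris's inequality. Induction therefore gives $\Pr(\mathcal E_{\{i\}})\ge\pi_d(p)$.

At most $k^d$ clauses occur in this recursion. On $\mathcal E_{\{i\}}$, these clauses and the values of $\mathbf v$ on $T\cup Z$ imply the value $v_i$. Indeed, suppose that $\mathbf v\oplus F^*$ satisfies the clauses, where $i\in F^*$ and $F^*$ avoids $T\cup Z$. If $F\subseteq F^*$ occurs in the recursion and $\mathcal E_F$ holds, then satisfying $\kappa_F$ requires some $j\in N(F)\cap F^*$. As $j\notin T$, the event $\mathcal E_{F\cup\{j\}}$ holds. Starting from $\{i\}$, we reach $|F|=d+1$, which is impossible.

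Let $g(T)$ be $1/m$ times the number of $i\notin T$ that are exceptional or for which $\mathcal E_{\{i\}}$ fails. This function is nonincreasing. Its mean on a $p'$-random set is at most $(1-p')(1-\pi_d(p'))+o(1)$. Taking $p'$ close to $p$, Lemma 3 gives a set $J$ of bounded size $K$ such that, with probability at least $1-\epsilon$,
$$g(T\cup J)\le(1-p)(1-\pi_d(p))+\epsilon/2.$$

The predictor tries every assignment $\rho$ to at most $dr+K$ variables. It combines $\rho$ with the known values on $T$, giving priority to $\rho$. It predicts each unassigned variable whose value is implied by this partial assignment and some set of at most $k^d$ clauses. It erases all other variables outside $T$.

When $\rho$ is the restriction of $\mathbf v$ to $Z\cup J$, the partial assignment agrees with $\mathbf v$. All predictions are then correct, because $\mathbf v$ is a solution and equals $\mathbf b$ outside $Z$. There are at most $mg(T\cup J)+O(1)$ erasures, as required.

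**Case 2 (subexponential weight).** We show that $1-p^{k-1}$ is a profile. A nearly isolated solution may now be too far from $\mathbf b$ to guess, so we let the predictor make a few errors.

For a clause $\kappa$, let $\kappa^+$ and $\kappa^-$ be the sets of variables whose literals are true and false, respectively, under $\mathbf b$. Then $\kappa^+\ne\emptyset$ and $|\kappa^-|\le k-1$. The weight enters only through the following fact:
$$\text{every set of more than }\log S\text{ variables contains some }\kappa^+.\tag{2}$$
Indeed, if a set contains no $\kappa^+$, then changing $\mathbf b$ arbitrarily on that set leaves every clause satisfied.

For sets of variables $A$ and $U$, call $A$ *$U$-free* if no clause has $\kappa^+\subseteq A$ and $\kappa^-\subseteq U$. Shrinking either set preserves this property. We construct a $U$-free set $A(U)\subseteq G$ greedily. Start with $A=\emptyset$ and scan $i=1,\dots,m$. Call $i$ *open* if $A\cup\{i\}$ is $U$-free at its turn. Add $i$ to $A$ if it is open and belongs to $G$. The set $A(U)$ can be computed from $\varphi$ and the values of $\mathbf b$ on $G\cup U$.

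The predictor tries every set $J$ of at most $K$ variables, with every choice of values, where $K$ is given in Step 1. We analyze the choice with the correct values. Put $U=T\cup J$. Known variables receive their known values. For an unknown variable $i$, the predictor looks for a clause containing $i$ in which every other literal is

- true, with its variable in $A(U)$, or
- false, with its variable in $U$.

If it finds one, it predicts that the literal of $i$ in that clause is true. Otherwise it erases $i$.

Put $\eta=\epsilon/7$. The constant $\delta>0$ is chosen last. With probability $1-o(1)$ we have $|G|=(1+o(1))\delta m$.

*Step 1: free subsets of $G$ are small.* Fix $G$ of this size. Let $\alpha(U)$ be the largest size of a $U$-free subset of $G$. Choose a rational $p'\in(0,p)$ with $(p')^{k-1}\ge p^{k-1}-\eta$, and a large constant $M$ with $p'M$ an integer.

Generate a $p'$-random set as follows. Give each variable an independent uniform colour in $[M]$, and choose a uniform subset $I\subseteq[M]$ of size $p'M$. Let $U_I$ consist of the variables with colours in $I$. For large $M$, any given set of at most $k-1$ colours lies in $I$ with probability at least $p^{k-1}-2\eta$.

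Fix the colours. For every $I$, choose a largest $U_I$-free set $A_I\subseteq G$. Partition $G$ into cells according to the pattern $\{I:i\in A_I\}$ of each variable $i$. There are at most $2^{2^M}$ cells, so the cells of size at most $\log S$ contain $o(m)$ variables in total.

By (2), each larger cell contains some $\kappa^+$. Such a cell lies entirely inside or entirely outside $A_I$, and it lies outside whenever $\kappa^-\subseteq U_I$. Thus each of its variables belongs to $A_I$ with probability at most $1-p^{k-1}+2\eta$. Averaging over the colours gives
$$\mathbb E\,\alpha(U_I)\le(1-p^{k-1}+2\eta+o(1))|G|.$$
Apply Lemma 3 to $\alpha/|G|$. We obtain a set $J=J(G)$ of bounded size $K$ such that, with probability at least $1-\eta$ over $T$,
$$|A(T\cup J)|\le(1-p^{k-1}+4\eta)\delta m.\tag{3}$$

*Step 2: few variables are open.* For fixed $U$, expose $G$ during the scan. Whether $i$ is open is decided before its membership in $G$ is exposed. Successive open variables are therefore added independently with probability $\delta$.

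By Hoeffding's inequality, the probability that more than $(1-p^{k-1}+5\eta)m$ variables are open while (3) holds is $e^{-\Omega(m)}$, for each fixed $T$ and $J$. A union bound over the polynomially many sets $J$ covers $J(G)$.

Let $o_i(T)$ be the indicator that $A(T\cup J)\cup\{i\}$ is $(T\cup J)$-free. If $o_i(T)=1$, then $i$ was open. Hence, with probability at least $1-\eta-o(1)$,
$$\sum_i o_i(T)\le(1-p^{k-1}+5\eta)m.\tag{4}$$
If $o_i(T)=0$, any clause witnessing this has $i\in\kappa^+$, because $A(T\cup J)$ is itself free. Such a clause gives a prediction for $i$. So only variables with $o_i(T)=1$ can be erased.

*Step 3: stability.* It remains to bound the errors, and to show that the variables counted in (4) are not concentrated outside $T$. Fix $G$ and $J(G)$, and put $w=k(|G|+1)$.

For each variable of $G$ rejected by the scan, choose a clause witnessing its rejection. Let $H(T)$ be the union of the sets $\kappa^-$ of these clauses, so that $|H(T)|\le k|G|$. Removing any $j\notin H(T)$ from $T$ leaves $A(T\cup J)$ unchanged: accepted variables remain acceptable, and all rejection witnesses survive. This has three consequences.

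(a) For each $i$ and $T$, at most $w$ elements $j\in T$ satisfy $o_i(T\setminus\{j\})\ne o_i(T)$. Apart from $H(T)$, only the variables of one clause witnessing $o_i(T)=0$ can matter.

(b) If $i\notin H(T)$, then $o_i(T\setminus\{i\})=o_i(T)$. This is because a witnessing clause has $i\in\kappa^+$, and so $i\notin\kappa^-$.

(c) If $i\notin T$ is predicted incorrectly, then $A(T\cup J)$ is not $(T\cup J\cup\{i\})$-free. Adding $i$ to $T$ must then change the greedy set, so $i\in H(T\cup\{i\})$.

By (c), the expected number of errors is at most $\frac{1-p}{p}\mathbb E|H(T)|\le w/p$.

For the erasures we use a leave-one-out variance calculation, in the manner of [16]. Put $u_i=o_i(T\setminus\{i\})$, $\chi_i=\mathbf 1_{i\in T}-p$ and $\Sigma=\sum_i u_i\chi_i$. For $i\ne j$, the expectation of $u_i\chi_iu_j\chi_j$ given $T'=T\setminus\{i,j\}$ equals
$$p^2(1-p)^2\big(o_i(T'\cup\{j\})-o_i(T')\big)\big(o_j(T'\cup\{i\})-o_j(T')\big).$$
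Consequently,
$$|\mathbb E\,u_i\chi_iu_j\chi_j|\le\Pr\big(i\notin T,\ j\in T,\ o_i(T)\ne o_i(T\setminus\{j\})\big).$$
Summing and using (a) gives $\mathbb E\,\Sigma^2\le m(w+1)$. By (b),
$$\sum_{i\notin T}o_i(T)=(1-p)\sum_i u_i-\Sigma\le(1-p)\sum_i o_i(T)+w+|\Sigma|.$$

Now $w\le2k\delta m$ for large $m$. For small enough $\delta$, Markov's inequality shows that $w$, $|\Sigma|$ and the number of errors are all at most $\eta m$ with probability at least $1-\eta$. Together with (4), this gives at most $((1-p)(1-p^{k-1})+7\eta)m$ erasures. The total failure probability is at most $2\eta+o(1)$.

Thus $1-p^{k-1}$ is a profile. Its integral is $1-1/k$, and Proposition 1 applies.

**Case 3 (weight $O(2^{\gamma m})$).** Keep the notation $\kappa^\pm$. Choose a maximal family $\mathcal K$ of clauses with pairwise disjoint sets $\kappa^+$. By (2), these sets cover all but $\log S$ variables. Hence $\tau m\le|\mathcal K|\le m$ for large $m$, where $\tau=(1-\gamma)/(2k)$. Let $J$ consist of the variables occurring in more than $\eta m$ clauses of $\mathcal K$, so that $|J|\le k/\eta$.

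The transmitter sends $\mathbf b$ on two independent $\frac12$-random sets $T$ and $T'$. Call the other $N$ variables *hidden*. With probability $1-o(1)$ we have $N=(\frac14+o(1))m$.

Say that $\kappa\in\mathcal K$ *survives* if $T\cup J$ contains $\kappa^-$ and avoids $\kappa^+$. Apart from at most $|J|$ clauses, each survives with probability at least $2^{-k}$. Each clause shares a variable outside $J$ with at most $k\eta m$ clauses of $\mathcal K$, so the number of survivors has variance at most $k\eta m^2$. By choosing $\eta$ small, we get at least $2^{-k-1}\tau m$ survivors with probability as close to one as desired.

The receiver tries all choices of $J$ and its values; consider the correct one. It substitutes the values on $T\cup J$ into $\varphi$, deleting satisfied clauses and false literals. The survivors become pairwise disjoint clauses. The receiver finds a maximal family $\mathcal M$ of disjoint residual clauses. Every survivor meets a member of $\mathcal M$, and each member meets at most $k$ survivors, so $|\mathcal M|\ge2^{-k-1}\tau m/k$.

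For a member of $\mathcal M$ with $j$ literals, the receiver picks a uniform nonempty subset of these literals. Since $\mathbf b$ satisfies the clause, the subset contains an odd number of true literals with probability $2^{j-1}/(2^j-1)$. With probability $2^{-j}$, whatever the subset, its first variable is the only hidden variable of the clause. In that event the receiver predicts this variable so as to make the parity odd. It predicts all other hidden variables by fair coins.

Each member of $\mathcal M$ contributes at least $4^{-k}$ to the expected number of correct minus incorrect predictions. Given $T$, the contributions of different members and of the remaining variables are independent and bounded. By Hoeffding's inequality, with probability $1-o(1)$ there are at most $\xi N$ errors, where $\xi<1/2$ depends only on $k$ and $\gamma$.

The transmitter completes the protocol with a sketch of the hidden variables. The total length is at most $(\frac34+\frac14h(\xi)+\epsilon)m$. Lemma 1 gives $C_{\rm eff}\ge4C/(3+h(\xi))>C$.

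**Case 4 (isolated solutions).** Apply the argument of Case 1 with $d=1$, $\mathbf v=\mathbf b$ and $Z=\emptyset$. There are no moves, so the weight bound is not needed. The profile is $1-\pi_1(p)=1-p^{k-1}$.

**Case 5 (Schaefer languages).** Adding literals to a $\Gamma$-formula gives a $\Gamma$-formula. The receiver can therefore find, in polynomial time, a solution extending a given partial assignment whenever one exists. If $S$ is polynomial, it lists all solutions by backtracking, as in [14]. This is a list protocol of length zero, and Lemma 1 gives $n=O(\log m)$.

For general $S$, assume $s\le m$, since otherwise plain transmission suffices. Use stages $t=0,1,\dots$ with $p_t=\min(1,2^ts/m)$, ending when $p_t=1$. At stage $t$, draw a fresh $p_t$-random set $T_t$ and distribute its variables independently and uniformly among $\lceil s/\log m\rceil$ chunks. For each chunk, the transmitter sends the syndrome of $\mathbf b$ in a shortened BCH code correcting $\lceil12\log m\rceil$ errors. For a chunk of length $N$ this takes $O(\log m\cdot\log(N+1))$ bits.

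The receiver starts with an arbitrary word $\mathbf v$. At stage $t$ it corrects $\mathbf v$ on each chunk, learning $\mathbf b$ on $T_t$. It then replaces $\mathbf v$ by a solution with these values.

We use the Occam argument of [17]. A fixed solution at distance more than $s/p_t$ from $\mathbf b$ agrees with $\mathbf b$ on $T_t$ with probability at most $e^{-s}$. Hence no such solution agrees, except with probability $Se^{-s}\le1/m$. The expected number of errors in each chunk of the next stage is then at most $2\log m$. The same bound holds at stage $0$.

By Chernoff's bound, with probability $1-o(1)$ every chunk has at most $12\log m$ errors and length at most $6m\log m/s$. There are $O(\log(2m/s))$ stages, each costing $O(s\log(m\log m/s))$ bits. Lemma 1 completes the proof of Theorem 1. ∎

## V. Proof of the converse

The idea is to run the decoder on a channel output generated without any transmitter.

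**Case 1 (reduction to satisfiability).** Suppose that for every $\lambda>0$ there is an efficient code with $n\le m/R$. Fix a dyadic $\lambda<1/4$ and $\eta>0$. The capacity-achieving output distribution has divergence at most $C$ from every row of $W$. Perturbing it gives a distribution $q$ with positive dyadic probabilities and $D(W(\cdot|x)\|q)\le C+\eta$ for all $x$.

For every input word, the log-likelihood ratio of the output against $q^n$ has mean at most $n(C+\eta)$ and variance $O(m)$. By Chebyshev's inequality, for every input distribution $Q$ and every $E\subseteq\mathcal Y^n$,
$$q^n(E)\ge2^{-n(C+\eta)-\eta m}\big(QW^n(E)-o(1)\big).\tag{5}$$

Let $\varphi$ have the unique solution $\mathbf v$. Consider the following polynomial-time algorithm.

1. Draw a codebook, and draw $y^n$ from $q^n$.
2. For each $i$, let $\hat v_i$ be the decoder's answer on $y^n$ for the formula $\varphi\land b_i$, which has weight at most one.
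3. Flip each $\hat v_i$ independently with probability $2\lambda$, and output the result.

Suppose that the codebook is valid, which has probability at least $3/4$. The formula $\varphi\land b_i$ takes the value $v_i$ at $\mathbf v$. If $y^n$ were drawn from $Q_{\mathbf v}W^n$, the expected distance from $\hat{\mathbf v}$ to $\mathbf v$ would therefore be at most $\lambda m$. So the set $E$ of outputs for which this distance is at most $2\lambda m$ satisfies $Q_{\mathbf v}W^n(E)\ge1/2$.

For $y^n\in E$, the last step produces $\mathbf v$ with probability at least $2^{-h(2\lambda)m}$. By (5),
$$\sigma(\Gamma)\le\frac{C+\eta}{R}+\eta+h(2\lambda).$$
Letting $\eta,\lambda\to0$ gives $R\le C/\sigma(\Gamma)$.

**Case 2 (languages that are not Schaefer).** It suffices to show that ETH implies $\sigma(\Gamma)>0$. We need to express clauses by $\Gamma$-formulae without changing the weight, and we use the construction of Geiger [18].

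Call a Boolean operation *idempotent* if it maps the all-zero input to $0$ and the all-one input to $1$. By Post's classification [19], a language preserved by an idempotent operation other than a projection is preserved by AND, OR, majority or ternary XOR. Thus the only idempotent operations preserving $\Gamma$ are projections.

Take a clause on two or three variables, with satisfying assignments $r^1,\dots,r^N$. Introduce a variable $z_a$ for every $a\in\{0,1\}^N$. The condition that $a\mapsto z_a$ is idempotent and preserves $\Gamma$ is a $\Gamma$-formula of constant size. It has two literals, and one constraint for each relation and each sequence of $N$ tuples from that relation. Its solutions are the $N$ projections.

Identify the $i$th variable of the clause with $z_{(r_i^1,\dots,r_i^N)}$. These indices are distinct, since the clause does not force any two variables to be equal. The $j$th projection assigns $r^j$ to the variables of the clause. Hence each satisfying assignment of the clause has exactly one extension, and the falsifying assignment has none.

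Now take a 3-CNF with at most one solution, and fix $\epsilon>0$. The sparsification lemma [12] writes it, in time $2^{\epsilon m}m^{O(1)}$, as a disjunction of at most $2^{\epsilon m}$ 3-CNFs on the same variables, each with $O_\epsilon(m)$ clauses. Each has at most one solution. Replacing their clauses as above, with fresh auxiliary variables, gives $\Gamma$-formulae of the same weights in $O_\epsilon(m)$ variables.

If $\sigma(\Gamma)=0$, each of these can be decided by $O(2^{\epsilon m})$ runs of a polynomial-time algorithm, checking every output. The total time is $2^{2\epsilon m}m^{O(1)}$. Since $\epsilon$ is arbitrary, this contradicts ETH by [13].

**Case 3 (growing width).** Repetition turns a success exponent $\sigma$ into an algorithm with time exponent $\sigma$ for instances with at most one solution. By SETH and [13], the value of $\sigma$ for $k$-CNF tends to one. Case 1 and the bound $C_{\rm eff}\ge C$ give the limit. The class of all formulae of weight at most $S$ contains every $\Phi_k(\le S)$, so its efficient capacity is $C$.

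**Case 4 (isolated solutions).** Let $\psi$ impose even parity on each of $\lfloor m/k\rfloor$ disjoint sets of $k$ variables, and set the remaining variables to zero. This is the extremal example of [8]. Every formula $\psi\land b_i$ belongs to $\Phi_k^{\rm iso}$.

A uniform solution $\mathbf v$ of $\psi$ has $m'=(k-1)\lfloor m/k\rfloor$ independent uniform coordinates. A BFC code with error $\lambda<1/2$ estimates each of them from $Y^n$ with error at most $\lambda$. By Fano's inequality,
$$nC\ge I(\mathbf v;Y^n)\ge m'(1-h(\lambda)).$$
Letting $m\to\infty$ and then $\lambda\to0$ completes the proof of Theorem 2. ∎

## Appendix

### A. Proof of Lemma 1

Append $O(\log m)$ independent uniformly random parities of $\mathbf b$ to the message. The receiver accepts if some listed word satisfies $\varphi$ and has these parities. If $\varphi(\mathbf b)=1$, it errs with probability at most $\lambda/4$. If $\varphi(\mathbf b)=0$, every satisfying candidate differs from $\mathbf b$. The list has polynomial size and is independent of the parity checks, so enough checks make this error at most $\lambda/4$ too.

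We remove the shared coins by Newman's method [20]. Let $k\ge1$ bound the arities in $\Gamma$. The decoder first sorts the constraints and removes repetitions, so there are only $2^{O(m^k)}$ pairs $(\varphi,\mathbf b)$. The codebook contains $m^{k+1}$ independent coin strings. By Hoeffding's inequality and a union bound, except with exponentially small probability, every pair is handled incorrectly by at most a fraction $\lambda/2$ of these strings. The transmitter chooses one uniformly and appends its index, at a cost of $O(\log m)$ bits.

Finally, send the resulting bits with a concatenated channel code [21]. Such codes attain every rate below $C$ with vanishing maximal error, and with polynomial-time construction, encoding and decoding. ∎

### B. Proof of Lemma 2

We use concatenation [21] in syndrome form. Choose a small $\eta>0$ with $\xi+\eta<1/2$. Permute the positions uniformly and cut them into chunks of $u=\lceil\log N\rceil$ bits, sending any remainder directly. Multiply each chunk by a shared uniform binary matrix with $\lceil(a+2\eta+h(\xi+\eta))u\rceil$ rows, and send the products. Also regard the chunks as elements of $\mathbb F_{2^u}$, and send a Reed–Solomon syndrome correcting a fraction $\eta$ of symbol errors. This costs $2\eta N+o(N)$ further bits. For small $\eta$, the total length is as claimed.

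By Chebyshev's inequality, a given chunk has at most $(a+\eta)u$ erasures and $(\xi+\eta)u$ errors with probability $1-o(1)$. In that event at most $2^{(a+\eta+h(\xi+\eta))u}$ words lie within $(\xi+\eta)u$ errors of its prediction. The matrix product singles out the correct one except with probability $2^{-\eta u}$. Exhaustive search takes polynomial time, since $2^u\le2N$.

The expected fraction of incorrectly decoded chunks is thus $o(1)$. By Markov's inequality it is at most $\eta$ with probability $1-o(1)$, and the Reed–Solomon syndrome then corrects them. ∎

### C. Proof of Lemma 3

We combine Russo's formula with Friedgut's theorem [22], as in [23]. The event $\mathcal A=\{g\le\mu+\epsilon\}$ is increasing. By Markov's inequality, it has probability at least $\epsilon/2$ for a $p'$-random set.

Russo's formula states that the derivative in $t$ of its probability for a $t$-random set is its total influence. Hence, for some $t\in[p',p]$, the total influence is at most $1/(p-p')$.

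Friedgut's theorem states that, for $t$ bounded away from $0$ and $1$, an event of bounded total influence can be approximated to any fixed accuracy by an event depending on boundedly many coordinates. Take accuracy $\epsilon^2/4$. We obtain an event $\mathcal B$ depending on a set $J$ of at most $K(p',p,\epsilon)$ coordinates.

At parameter $t$, we have $\Pr(\mathcal B)\ge\epsilon/4$, and therefore $\Pr(\mathcal A\mid\mathcal B)\ge1-\epsilon$. Some setting of the coordinates in $J$ thus gives $\mathcal A$ conditional probability at least $1-\epsilon$. Since $\mathcal A$ is increasing, this remains true when all of $J$ is included and $t$ is raised to $p$. ∎
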